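# When Can a Network Stabilize Heterogeneous Belief Systems? An Exact Threshold and a Generic Cone Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multidimensional Friedkin–Johnsen model, agents who share one logic cannot overcome its instability by rearranging their social ties; only stubbornness helps. We show that the situation changes once their logics differ. For every finite family of logic matrices, we find the infimum of the spectral radius over all directed networks. It equals the lower spectral radius of those irreducible components that preserve a cone up to a phase. If there are none, a suitable network converges in finitely many steps.

Our main result concerns undirected networks and families satisfying an explicit rank condition. With at least two topics and two types, almost every family satisfies this condition, except when both numbers equal two. For such a family, plain neighbor averaging on a suitable graph attains an arbitrarily small spectral radius if and only if neither the matrices nor their negatives share an invariant cone. The logics may be arbitrarily unstable and arbitrarily close to each other. We prove a similar generic criterion for diffusive coupling in continuous time. We also exhibit logics for which undirected networks need exponentially more agents than directed ones.

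## I. Introduction

People who discuss related issues respond both to each other and to their own sense of how the issues are linked. Parsegov, Proskurnikov, Tempo and Friedkin [2] described this by adding a matrix $C$ of *multi-issues dependence structure* (MiDS), or logic matrix, to the Friedkin–Johnsen (FJ) model [1]. With influence matrix $W$ and susceptibility matrix $\Lambda$, their system is stable exactly when $\rho(\Lambda W)\rho(C)<1$. They left the stability of groups with heterogeneous MiDS matrices as an open problem.

Heterogeneous logics were subsequently studied in [3], [4]. The convergence theorem of [4] assumes that each logic is nonexpansive in the maximum norm, so that no individual is unstable alone. It does not tell us whether a group can be more stable than all of its members.

In other areas this is known to happen. Coupled oscillators with sufficiently different frequencies may come to rest [6], [7]. Strongly coupled heterogeneous agents follow their averaged dynamics, which may be stable when the agents are not [8]. Conditions under which parameter disorder improves stability are examined in [9]. We are not aware of a characterization of the families of agents that *some* averaging network can stabilize.

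This paper gives such a characterization for directed networks. For undirected networks and generic families, it determines when every convergence rate is attainable. In both cases the only obstacle is an ordering of opinions respected by all types. The undirected case is harder, since a symmetric tie transmits influence in both directions and the Perron mode of the network has to be suppressed together with all the others.

The proofs use several earlier ideas. The last step of Lemma 1 adapts Protasov's criterion for a common invariant cone [10]. Kahan [11] showed that a perturbation of norm $\delta$ can move the spectrum of a Hermitian $n\times n$ matrix by order $\delta\log n$, and no further; the lower bound in Theorem 3 is his estimate applied to our model. Lemma 4 realizes this effect with nonnegative weights, using one-sided Fourier series as Gasymov [12] did for differential operators. Lemma 5 is inspired by perturbative gadgets [13] and by the use of interference to obtain one-way transmission [14].

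Sections II and III fix the notation and the model. Directed networks, undirected networks and continuous time are treated in Sections IV, V and VI. The proofs are given in Section VII, and Section VIII discusses what remains open.

## II. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rho$ for the spectral radius. The matrix units are $E_{ps}$, and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

Let $\Sigma=(C_1,\dots,C_q)$ be a family of $m\times m$ matrices. For a word $v=v_1\dots v_k$ of length $|v|=k$, put $C_v=C_{v_1}\cdots C_{v_k}$, and let $\bar v$ be the reversed word. The convex hull of $\{C_v:|v|=k\}$ is denoted by $\mathcal M_k$, so that $\mathcal M_k\mathcal M_l\subseteq\mathcal M_{k+l}$. The *lower spectral radius* [15] is
$$\check\rho(\Sigma)=\lim_{k\to\infty}\min_{|v|=k}|C_v|^{1/k}\ \ge\ \min_a|\det C_a|^{1/m}. \tag{1}$$

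A family is *irreducible* if it has no nontrivial common invariant subspace in $\mathbb C^m$. Every family has a block triangular form over $\mathbb C$ with irreducible diagonal blocks. These are its *components*, unique up to order and similarity.

A *cone* in $\mathbb R^m$ or $\mathbb C^m$ always means a closed convex cone that differs from $\{0\}$ and contains no line. We use the following standard facts [16, Ch. 1].

- Each cone admits a real-linear functional $\varphi$ with $\varphi(x)\ge|x|$ on it.
- A linear map that preserves a cone has an eigenvector in it, with a nonnegative eigenvalue.
- If that cone has interior points, the spectral radius is an eigenvalue.

## III. The FJ Model with Heterogeneous Logics

Let $\Sigma$ consist of real matrices. Each of $n$ agents has a type $a(i)\in\{1,\dots,q\}$ and updates its opinion $x_i\in\mathbb R^m$ by
$$x_i(t+1)=\lambda_{ii}C_{a(i)}\sum_{j=1}^n w_{ij}x_j(t)+(1-\lambda_{ii})u_i. \tag{2}$$
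Here $W$ is row-stochastic, $0\le\Lambda\le I$ is diagonal, and $u_i$ is the prejudice of agent $i$. For any $n\times n$ matrix $K$, put
$$\mathcal A[K]=\operatorname{diag}(C_{a(1)},\dots,C_{a(n)})\,(K\otimes I_m).$$
The model is *stable* if $\rho(\mathcal A[\Lambda W])<1$. If $\mathcal A[\Lambda W]$ is nilpotent, the final opinions are reached in finitely many steps.

**Definition 1 (Best rate).** Let $\beta(\Sigma)$ be the infimum of $\rho(\mathcal A[W])$ over all $n$, all assignments of types and all row-stochastic $W$.

**Example 1.** Take
$$C_1=2\begin{bmatrix}0.8&0.2\\0.3&0.7\end{bmatrix},\quad C_2=2\begin{bmatrix}0.8&-0.2\\-0.3&0.7\end{bmatrix},\quad C_3=2\begin{bmatrix}0.8&-0.2\\0.3&0.7\end{bmatrix}.$$
The first two are the MiDS matrices of [2], doubled. Every convex combination of the three has trace $3$, and every product has determinant greater than $1$. So neither mixing the logics nor applying them in turn gives a stable matrix. Nevertheless, as we shall see, agents of these three types can form a stable undirected network without any stubbornness.

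## IV. Stabilization by Directed Networks

**Definition 2 (Order).** An irreducible family is *ordered* if there are a cone $\mathcal K\subset\mathbb C^m$ and a number $\omega$, $|\omega|=1$, such that $C_a\mathcal K\subseteq\omega\mathcal K$ for all $a$. For an arbitrary family, $\Sigma^+$ denotes the direct sum of its ordered components. If there are none, we put $\check\rho(\Sigma^+)=0$.

**Theorem 1 (Exact threshold).** *For every finite family, $\beta(\Sigma)=\check\rho(\Sigma^+)$. More precisely:*

*(a) Every group satisfies $\rho(\mathcal A[\Lambda W])\ge\rho(\Lambda W)\,\check\rho(\Sigma^+)$.*

*(b) Given $r>\check\rho(\Sigma^+)$, every group with sufficiently many agents of each type admits a strongly connected $W$ with $\rho(\mathcal A[W])<r$.*

*(c) If no component is ordered, $W$ in (b) can be chosen so that $\mathcal A[W]$ is nilpotent.*

Thus a stable group with a prescribed value $\lambda=\rho(\Lambda W)$ exists if and only if $\lambda\check\rho(\Sigma^+)<1$. For a single type, all components are scalar and ordered, and this is the inequality of [2].

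**Example 2.** Let all $C_a$ be lower triangular with nonzero diagonal entries, as in a cascade of topics. Topic $p$ gives an ordered component exactly when the sign of $(C_a)_{pp}$ does not depend on $a$. Hence
$$\beta(\Sigma)=\min_\pi\max_p\prod_a|(C_a)_{pp}|^{\pi_a},$$
where $\pi$ ranges over probability vectors and $p$ over those topics only. An empty maximum is zero.

## V. Stabilization by Undirected Networks

A network is *reversible* if $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive $\pi_i$. The simplest instance is *uniform averaging* on a simple undirected graph, where $w_{ij}=1/\deg i$ for every neighbor $j$ of $i$.

### A. A cone criterion

**Definition 3 (Nondegeneracy).** A family of invertible real matrices is *nondegenerate* if, for some $k$, the pairs $(C_v,C_{\bar v})$ with $|v|=k$ span $\mathbb R^{m\times m}\times\mathbb R^{m\times m}$.

By invertibility, the same then holds for all larger $k$. A nondegenerate family is irreducible. The Appendix shows that all families outside a proper algebraic set are nondegenerate, provided that
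$$m\ge2,\qquad q\ge2,\qquad (m,q)\ne(2,2). \tag{3}$$

**Theorem 2 (Cone criterion).** *For a nondegenerate family $\Sigma$, the following are equivalent.*

*(i) Neither $\Sigma$ nor $-\Sigma$ has a common invariant cone in $\mathbb R^m$.*

*(ii) Some strongly connected network and assignment of types make $\mathcal A[W]$ nilpotent.*

*(iii) For every $r>0$, there are a connected simple undirected graph and an assignment of types for which uniform averaging gives $\rho(\mathcal A[W])<r$.*

Condition (i) is unaffected when the logics are multiplied by large positive gains. It also holds for some logics that are almost identical.

**Corollary 1.** *Assume (3), and let $C$ have no real eigenvalue of modulus $\rho(C)$. Then (ii) and (iii) hold for almost every family in a neighborhood of $(C,\dots,C)$.*

*Proof.* The assumption on $C$ persists for nearby $C_1$. A real cone invariant under an irreducible family spans $\mathbb R^m$, so it has interior points. Failure of (i) would therefore make $\rho(C_1)$ or $-\rho(C_1)$ an eigenvalue of $C_1$. ∎

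**Example 3.** In Example 1, the pair $(C_1,C_2)$ is irreducible and preserves the cone $|x^2|\le x^1$. By (1) and Theorem 1, every network of these two types has $\rho(\mathcal A[W])\ge\sqrt2$. The matrix $C_3$ has no real eigenvalue, so the triple satisfies (i). It is also nondegenerate (see the Appendix). Admitting the third type thus makes every rate attainable on undirected graphs.

**Example 4.** Nondegeneracy cannot simply be dropped. Let $C_a=I+P_a$, where $P_1,P_2,P_3$ are the orthogonal projections of the plane onto the lines at angles $0,\pi/3,2\pi/3$.

This irreducible family is not ordered. Indeed, its eigenvalues are positive, which forces $\omega=1$. The cone would then be invariant under $P_a=\lim 2^{-k}C_a^k$, and so under $\Pi=P_1P_2P_3\neq0$. Since $\Pi^2=-\Pi/8$, it would lie in $\ker\Pi$, whereas it must span $\mathbb C^2$.

Hence (i) and (ii) hold. For reversible $W$, however, $\mathcal A[W]$ is similar to $D^{1/2}(K\otimes I)D^{1/2}$ with $K$ symmetric, $|K|=1$ and $D\succeq I$. Its spectral radius is at least $1$.

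### B. The number of agents

Under the conditions of Theorem 2, reciprocity does not affect the infimum of the rates. Its effect on the size of the group can be severe.

**Theorem 3 (Cost of reciprocity).** *Let $C_a=g(I+\Delta_a)$ with $g>0$ and $|\Delta_a|\le\delta$. Every reversible network of $n$ agents satisfies*
$$\rho(\mathcal A[W])\ge g\big(1-\delta-2\delta\lceil\log_2(nm)\rceil\big). \tag{4}$$
*Consider in particular the two logics $g(I\pm\delta J)$, with $g>1$ fixed, $\Lambda=I$ and $\delta\to0$. The smallest stable reversible network has $\exp(\Theta(1/\delta))$ agents, while a directed network of $O(1/\delta)$ agents makes $\mathcal A[W]$ nilpotent.*

## VI. Opinion Dynamics in Continuous Time

The same method applies to linear agents under ordinary diffusive coupling:
$$\dot x_i=A_{a(i)}x_i+\sum_j c_{ij}(x_j-x_i),\qquad c_{ij}=c_{ji}\ge0. \tag{5}$$
For $A_a=C_a-I$, this is Model 2 of [5] with heterogeneous logics and no stubbornness.

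**Theorem 4 (Diffusive coupling).** *Assume (3). For almost every real family $(A_1,\dots,A_q)$, the following are equivalent.*

*(i) The matrices $e^{tA_a}$, $t\ge0$, $1\le a\le q$, have no common invariant cone in $\mathbb R^m$.*

*(ii) For every $\kappa>0$, some connected undirected weighted network and assignment of types place all eigenvalues of (5) in the half-plane $\operatorname{Re}\zeta<-\kappa$.*

## VII. Proofs

### A. Cancellation and order

**Lemma 1.** *Let $\Sigma$ be an irreducible complex family.*

*(a) If it is ordered, there is $\delta>0$ such that $\big|\sum_{|v|=k}c_vC_v\big|\ge\delta\sum_{|v|=k}c_v|C_v|$ for all $k$ and all $c_v\ge0$.*

*(b) If $0\notin\mathcal M_k$ for all $k$, there are a vector $e$, a linear functional $f$ and a number $\omega$, $|\omega|=1$, with*
$$f(e)=1,\qquad \omega^{-|v|}f(C_ve)\ge0\quad\text{for all }v, \tag{6}$$
*such that the closed conic hull of the vectors $\omega^{-|v|}C_ve$ is a cone. In particular, $\Sigma$ is ordered.*

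*Proof.* (a) The complex span of $\mathcal K$ is invariant, so $\mathcal K$ contains a basis $e_1,\dots,e_m$. Put $e=\sum e_i$, and take $\varphi(x)\ge|x|$ on $\mathcal K$. For a constant $c>0$,
$$\varphi(\omega^{-k}C_ve)\ge\sum_i|C_ve_i|\ge c|C_v|.$$
Multiply by $c_v$ and sum.

(b) *Step 1: a vector that cannot be annihilated.* Let $V_k(x)$ be the real span of $\{C_vx:|v|=k\}$. Define
$$d(x)=\max_{k\ge0}\dim V_k(x),\qquad d=\min_{x\ne0}d(x),\qquad Z=\{x:d(x)\le d\}.$$
The set $Z$ is closed, and $V_k(x)\subseteq Z$ whenever $x\in Z$. By irreducibility, $Z$ contains a basis $z_1,\dots,z_m$ of $\mathbb C^m$.

Suppose every vector in $Z$ were annihilated by a matrix in $\bigcup_k\mathcal M_k$. We could then choose such matrices with $M_1z_1=0$, $M_2M_1z_2=0$, and so on. This gives $M_m\cdots M_1=0$, contrary to the hypothesis. Hence some $x\in Z$ satisfies $0\notin\mathcal M_kx$ for all $k$.

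*Step 2: no approximate cancellation.* We claim that, for some $\delta>0$,
$$\Big|\sum_{|v|=k}c_vC_vx\Big|\ge\delta\sum_{|v|=k}c_v|C_vx|\qquad\text{for all }k\text{ and }c_v\ge0. \tag{7}$$
Otherwise, there are convex combinations of the unit vectors $C_vx/|C_vx|$, $|v|=k_j$, that tend to zero as $j\to\infty$. By Carathéodory's theorem, they may be taken to have at most $2m+1$ terms. Dividing by the largest coefficient, we obtain nonnegative combinations $y_j,y_j'$ of these vectors with $|y_j|=1$ and $y_j+y_j'\to0$.

Pass to a subsequence with $y_j\to y\in Z$. Since $d(y)=d$, there are words $v^1,\dots,v^d$ of a common length $l$ for which the vectors $C_{v^i}y$ are independent over $\mathbb R$. For large $j$, the vectors $C_{v^i}y_j$ form a basis of $V_{k_j+l}(x)$, because that space has dimension at most $d$. In this basis, all coordinates of $\sum_iC_{v^i}y_j'$ tend to $-1$. Once they are negative, a nontrivial nonnegative combination of the vectors $C_vx$, $|v|=k_j+l$, vanishes. This contradicts the choice of $x$ and proves (7).

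*Step 3: the cone.* Let $\mathbb E_k$ denote the mean over words of length $k$, and let $\bar C=q^{-1}\sum_aC_a$. Since $\bar C^kx\ne0$ for all $k$, the number $\varrho=\rho(\bar C)$ is positive. By (7), every word $u$ satisfies
$$\mathbb E_k|C_vC_ux|\le q^{|u|}\delta^{-1}|\bar C^{k+|u|}x|.$$
Finitely many vectors $C_ux$ span $\mathbb C^m$, so $\mathbb E_k|C_v|\le c|\bar C^k|$ for a constant $c$.

For $0<t<1/\varrho$, the formula $p_t(y)=\sum_{k\ge0}t^k\mathbb E_k|C_vy|$ therefore defines a norm, and $t\,\mathbb E_1p_t(C_vy)\le p_t(y)$. Scale these norms to have maximum $1$ on the unit sphere, and let $t\to1/\varrho$. By the Arzelà–Ascoli theorem, a subsequence converges to a nonzero seminorm $p$ with $\mathbb E_1p(C_vy)\le\varrho p(y)$. Its kernel is invariant, so $p$ is a norm.

Choose $e$ with $\bar Ce=\varrho\omega e$, $|\omega|=1$ and $p(e)=1$. Choose a linear functional $f$ with $f(e)=1$ and $|f|\le p$. Then
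$$\varrho^k=\mathbb E_k\operatorname{Re}f(\omega^{-k}C_ve)\le\mathbb E_k\,p(C_ve)\le\varrho^k.$$
Equality holds termwise. Thus all vectors $\omega^{-|v|}C_ve$ lie in the cone $\{y:\operatorname{Re}f(y)\ge p(y)\}$, on which $f=p$. ∎

**Lemma 2.** *(a) If $M\in\mathcal M_k$, $k\ge1$, is a convex combination of $s$ products with positive coefficients, some strongly connected network of $sk$ agents has $\rho(\mathcal A[W])\le\rho(M)^{1/k}$.*

*(b) If $K$ is symmetric and nonnegative and $\rho(\mathcal A[K])<r\rho(K)$, the same agents admit a positive reversible $W$ with $\rho(\mathcal A[W])<r$.*

*Proof.* (a) Write $M=\sum_lc_lC_{v^l}$. For each $l$, form a chain of agents whose types spell $v^l$, each listening only to its successor. Let the last agent of every chain listen to the first agents, with weights $c_l$. Given an eigenvector with eigenvalue $z\ne0$, let $y$ be the corresponding weighted mean of the first agents' values. Then $y\neq0$, since otherwise all values vanish, and $z^ky=My$.

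(b) Adding a small positive number to all entries of $K$ preserves the strict inequality. Let $p>0$ be the Perron vector, and put $w_{ij}=K_{ij}p_j/(\rho(K)p_i)$. This matrix is stochastic and reversible with $\pi_i=p_i^2$. Moreover, $\mathcal A[W]$ is similar to $\mathcal A[K]/\rho(K)$. ∎

*Proof of Theorem 1.* The spectrum of $\mathcal A[\Lambda W]$ is the union of the spectra obtained from the components. For (a), we may therefore replace $\Sigma$ by $\Sigma^+$, and assume $\lambda=\rho(\Lambda W)>0$.

Take $p\ge0$ with $\Lambda Wp=\lambda p$, and an index $i$ with $p_i>0$. Expansion over walks shows that the $i$th block of $\mathcal A[\Lambda W]^k(p\otimes I)$ equals $\lambda^kp_i\sum_{|v|=k}c_vC_v$, with convex weights $c_v$. Apply Lemma 1(a) to each component and add the results. This gives
$$\Big|\sum_vc_vC_v\Big|\ge\delta'\min_{|v|=k}|C_v|,$$
with $\delta'>0$ independent of $k$. Gelfand's formula proves (a).

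Return to the full family. By Lemma 1(b), each unordered component is annihilated by a convex combination of products of equal length. Multiply these combinations together, and multiply by $C_1\cdots C_q$ so that every type occurs. The result is a matrix $M_0\in\mathcal M_{k_0}$ whose unordered diagonal blocks vanish. Consequently,
$$\rho(M_0C_v)\le|M_0^+|\,|C_v^+|,$$
where the superscript denotes the ordered part. Choose a long word $v$ minimizing $|C_v^+|$ among words of its length, and apply Lemma 2(a). This gives a network with $\rho(\mathcal A[W])<r$. If there is no ordered part, the spectral radius is zero.

Finally, replace any agent by several copies that listen as it did and share equally the weight it received. The new influence matrix is $UWV$, where $U$ copies values and $V$ averages them. Since $VU=I$, the nonzero spectrum of $\mathcal A$ is unchanged. This proves (b) and (c) for all sufficiently large groups. ∎

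### B. Three tools for undirected networks

We first find combinations of words that vanish when read backwards. Next we build a symmetric "backbone" whose spectrum collapses under a small nonsymmetric perturbation. Then we produce such perturbations with undirected paths.

**Lemma 3.** *Let $\Sigma$ be nondegenerate and satisfy condition (i) of Theorem 2. Then $0\in\mathcal M_l$ for some $l$. Moreover, there are $k\ge2$ and Lipschitz functions $\theta_v:\mathbb R^{m\times m}\to[0,\infty)$, $|v|=k$, such that $\theta_v(0)=0$ and*
$$\sum_v\theta_v(Y)C_v=Y,\qquad\sum_v\theta_v(Y)C_{\bar v}=0\qquad\text{for all }Y. \tag{8}$$

*Proof.* Suppose $0\notin\mathcal M_l$ for all $l$, and take $e,f,\omega$ from (6). For large $l$, the products of length $l$ span $\mathbb R^{m\times m}$. Hence $\omega^{-l}f(Ye)$ is real for every real $Y$. Taking $Y=I$ gives $\omega=\pm1$. Taking matrix units shows that $e$ is a multiple of a real vector. The cone of Lemma 1(b) is then a multiple of a real cone, which contradicts (i).

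So $\sum_{|u|=l}c_uC_u=0$ for some convex weights. Let $k_1$ be the length in Definition 3, and put $k=k_1+2l$. For $|v|=k_1$, the words $uv\bar u'$ and their reversals satisfy
$$\sum_{u,u'}c_uc_{u'}\big(C_uC_vC_{\bar u'},\ C_{u'}C_{\bar v}C_{\bar u}\big)=(0,0).$$
Fix $u$ with $c_u>0$. The conic hull of the pairs of length $k$ then contains both signs of $(C_uC_vC_{\bar u},C_uC_{\bar v}C_{\bar u})$. As $v$ varies, these pairs span the whole space, by invertibility.

In particular, each $(\pm E_{ps},0)$ has a nonnegative representation. Combine these representations, using the positive and negative parts of the entries of $Y$ as coefficients. ∎

We need a norm that gives estimates independent of the number of agents. For an $N\times N$ array $X$ of scalars or of $m\times m$ blocks, put
$$\|X\|=\max\Big\{\max_i\sum_j|X_{ij}|,\ \max_j\sum_i|X_{ij}|\Big\}.$$
This norm is submultiplicative. For a scalar array $L$ and an $m\times m$ matrix $B$, we have $\|L\otimes B\|=\|L\|\,|B|$. For $R\ge1$, power series $H(\zeta)=\sum_jH_j\zeta^j$ with real coefficients and finite norm $\|H\|_R=\sum_j\|H_j\|R^j$ form a Banach algebra.

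**Lemma 4 (Backbone).** *Let $\tau>0$, $\alpha=\frac2\pi\arctan\tau$, and let $d\ge1$ be an integer. There are a symmetric nonnegative $3d\times3d$ matrix $K$ and a real diagonal matrix $T$ such that $\|K\|\le1$, $|T|\le\tau$, one diagonal entry of $K$ equals $1/3$, and*
$$\rho\big((I+\mathrm iT)K\big)\le\Big(\frac2{d+1}\Big)^{\alpha},\qquad\|(K+rI)^{-1}\|\le\frac3{r^2}\quad(0<r\le1). \tag{9}$$

*Proof.* Index the nodes by $j\in\mathbb Z/3d\mathbb Z$. Put $z_j=e^{2\pi\mathrm ij/(3d)}$ and $\phi_l=(z_j^l)_j$ for $-d<l\le2d$. Define $V$ by
$$V\phi_l=\max\{0,1-|l|/d\}\,\phi_l.$$
Its entries are samples of the nonnegative Fejér kernel divided by $3d$. Thus $V$ is symmetric, stochastic and positive semidefinite, with diagonal entries $1/3$.

Write $(1-z)^{-\alpha}=\sum_lb_lz^l$, where $b_l>0$, and let $F(z)=\sum_{l<d}(1-l/d)b_lz^l$. On the open unit disc, $(1-z)^{-\alpha}$ takes values in the convex sector $|\operatorname{Im}w|\le\tau\operatorname{Re}w$. Its Fejér mean $F$ therefore takes values in this sector on the closed disc. Also $F(0)=1$, and $dF(1)$ is the coefficient of $z^{d-1}$ in $(1-z)^{-\alpha-2}$. Hence
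$$F(1)=\prod_{l=2}^d\Big(1+\frac\alpha l\Big)\ge\prod_{l=2}^d\Big(1+\frac1l\Big)^\alpha=\Big(\frac{d+1}2\Big)^\alpha.$$
We can write $\operatorname{diag}(F(z_j)/F(1))=D(I+\mathrm iT)$ with real diagonal matrices satisfying $0\le D\le I$, $D_{00}=1$ and $|T|\le\tau$. Set $K=D^{1/2}VD^{1/2}$.

The matrix $(I+\mathrm iT)K$ has the same spectrum as $\operatorname{diag}(F(z_j))V/F(1)$. The latter maps $\phi_l$ into the span of $\phi_l,\dots,\phi_{l+d-1}$ if $|l|<d$, and to zero otherwise. No index exceeds $2d$, so this matrix is triangular in the basis $(\phi_l)$. Its diagonal entries lie in $[0,1/F(1)]$, which proves the first bound.

For the second bound, let $\Omega=\operatorname{diag}(z_j)$ and $G=(K+rI)^{-1}$. The matrix $\Omega$ shifts the basis $(\phi_l)$ cyclically and commutes with $D$. Therefore $|\Omega K-K\Omega|\le1/d$. Since $|G|\le1/r$, it follows that $|\Omega G-G\Omega|\le1/(dr^2)$.

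The cyclic distance satisfies $\operatorname{dist}(i,j)\le d|z_i-z_j|$, so
$$\sum_jG_{ij}^2\big(1+\operatorname{dist}(i,j)^2\big)\le r^{-2}+r^{-4}\le2r^{-4}.$$
As $\sum_{l\in\mathbb Z}(1+l^2)^{-1}<9/2$, the Cauchy–Schwarz inequality gives $\sum_j|G_{ij}|\le3r^{-2}$. Column sums obey the same bound by symmetry. ∎

Say that a node has *response* $G(\zeta)$ if its value equals $G(\zeta)$ times the weighted sum of its neighbors' values. Let $\theta_v$ be as in Lemma 3, and let $\vartheta$ be the sum of their Lipschitz constants.

**Lemma 5 (One-way links).** *Let $\eta>0$, and let $\chi$ be a scalar series of finite norm. Suppose that each word $v$ of length $k$ is assigned $m\times m$ responses $G_{v,1},\dots,G_{v,\ell}$ of finite norm, with $\ell\ge2$, and that for some $c>0$*
$$\|cG_{v,1}\cdots G_{v,\ell}-\chi C_v\|_R\le\frac\eta{4\vartheta},\qquad\|cG_{v,\ell}\cdots G_{v,1}-\chi C_{\bar v}\|_R\le\frac\eta{4\vartheta}.$$
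*Then there are $\gamma>0$ and an $m\times m$ series $\Phi$ with $\|\Phi\|_R\le\eta$, such that the following holds for every $N$.*

*There is an $\eta$-Lipschitz map $\Psi$ from real $N\times N$ block matrices to series, with $\Psi(0)=0$. Whenever $\|X\|\le\gamma$, one can attach undirected paths with the given responses to $N$ terminal nodes so that, for $|\zeta|\le R$, the terminal values $x$ determine the path values uniquely, and the terminals receive from the paths the input*
$$\big(I\otimes\Phi+\chi X+\Psi(X)\big)x. \tag{10}$$
*The symmetric nonnegative matrix of added weights has spectral norm at most $1$.*

*Proof.* Give every edge inside the path for $v$ the weight $\varepsilon$. Let $Q$ be the adjacency matrix of a path with $\ell$ nodes, and $D_v=\operatorname{diag}(G_{v,1},\dots,G_{v,\ell})$. External inputs determine the path values through
$$\Gamma^v=\big(I-\varepsilon D_v(Q\otimes I)\big)^{-1}D_v.$$
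By the Neumann series, as $\varepsilon\to0$ the blocks $\varepsilon^{1-\ell}\Gamma^v_{1\ell}$ and $\varepsilon^{1-\ell}\Gamma^v_{\ell1}$ tend to the forward and backward products of the responses. Fix $\varepsilon\le1/4$ so small that the Neumann series converge and
$$\Delta_v=c\varepsilon^{1-\ell}\Gamma^v_{1\ell}-\chi C_v,\qquad\Delta'_v=c\varepsilon^{1-\ell}\Gamma^v_{\ell1}-\chi C_{\bar v}$$
have norms at most $\eta/(2\vartheta)$.

Choose $0<\sigma\le1/(8q^k)$ so that $\Phi=\sigma\sum_v(\Gamma^v_{11}+\Gamma^v_{\ell\ell})$ has norm at most $\eta$. Put $\gamma=\sigma\varepsilon^{\ell-1}/(c\vartheta)$. None of these choices involves $N$.

Given $X$, set $s^v_{ij}=c\varepsilon^{1-\ell}\theta_v(X_{ij})$. For each triple $(v,i,j)$, including $i=j$, take a new copy of the path for $v$. Tie its first node to terminal $i$ and its last node to terminal $j$, both with weight $(s^v_{ij})^{1/2}$. This path returns
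$$s^v_{ij}(\Gamma^v_{11}x_i+\Gamma^v_{1\ell}x_j)\ \text{ to }i,\qquad s^v_{ij}(\Gamma^v_{\ell1}x_i+\Gamma^v_{\ell\ell}x_j)\ \text{ to }j.$$

For each pair $(v,i)$, attach two more copies to terminal $i$. One is tied only by its first node, with squared weight $\sigma-\sum_js^v_{ij}$. The other is tied only by its last node, with squared weight $\sigma-\sum_js^v_{ji}$. Both numbers are nonnegative because $\|X\|\le\gamma$.

The terms containing $\Gamma^v_{11}$ and $\Gamma^v_{\ell\ell}$ now add up to $(I\otimes\Phi)x$. By (8), the remaining terms add up to $(\chi X+\Psi(X))x$, where
$$\Psi(X)_{ij}=\sum_v\big(\theta_v(X_{ij})\Delta_v+\theta_v(X_{ji})\Delta'_v\big).$$
This formula defines an $\eta$-Lipschitz map for all $X$.

The weights inside the paths form a matrix of norm at most $2\varepsilon\le1/2$. Each path node is tied to at most one terminal, and the squared weights at each terminal sum to $2q^k\sigma\le1/4$. So the ties to the terminals also form a matrix of norm at most $1/2$. ∎

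### C. Proofs of Theorems 2–4

*Proof of Theorem 2.* If (i) fails, then $\Sigma^+=\Sigma$, and $\beta(\Sigma)>0$ by (1) and Theorem 1. Thus (ii) and (iii) fail. If (i) holds, (ii) follows from Lemmas 3 and 2(a).

It remains to derive (iii) from (i). The collapsed spectrum of the backbone is very sensitive to perturbations, so we will compensate the error $\Psi$ exactly.

*Step 1: constants.* Rescale so that all $|C_a|\le1$, and put $C=C_1$. Take $k$ from Lemma 3. Fix $r\in(0,1]$ and set
$$R=12|C^{-1}|/r^2,\qquad b=(k+1)(3R)^k.$$
Choose $\eta\le1/(2b)$ so small that, whenever $\|\Phi\|_R\le\eta$, the series $B=(I-\zeta C\Phi)^{-1}C$ exists and satisfies $\|B-C\|_R\le1/(6bR)$. In particular, $\|B\|_R\le2$.

Apply Lemma 5 with $\ell=k$, $G_{v,t}=\zeta C_{v_t}$, $\chi=\zeta^k$ and $c=1$. This fixes $\Phi$, $B$ and $\gamma$. Only now choose
$$\tau=\min\{r^2/6,\ \gamma/(2b),\ 1/(8bR)\},$$
and apply Lemma 4 with $d$ so large that the first bound in (9) is at most $r$. Define scalar arrays of size $N=6d$ by
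$$K_0=(K+rI)\otimes I_2,\qquad E=(TK)\otimes J,\qquad L=K_0+E.$$
The matrix $L-rI$ is similar to the direct sum of $(I+\mathrm iT)K$ and its complex conjugate. Together with (9) and the Neumann series, this gives
$$\rho(L)\le2r,\qquad\|E\|\le\tau,\qquad\|L\|\le3,\qquad\|L^{-1}\|\le6/r^2.$$
Thus $M=L\otimes C$ satisfies $\|M\|\le3$ and $\|M^{-1}\|\le R/2$.

*Step 2: division with remainder.* For each $j\ge0$,
$$\zeta^jI=(I-\zeta M)P_j+\zeta^kM^{k-j},$$
where
$$P_j=\sum_{t=0}^{k-j-1}\zeta^{j+t}M^t\quad(j<k),\qquad P_j=-\sum_{t=1}^{j-k}\zeta^{j-t}M^{-t}\quad(j\ge k).$$
In both cases, $\|P_j\|_R+\|M^{k-j}\|\le bR^j$. Multiply on the right by the coefficients $H_j$ of a series $H$ and sum. We obtain a linear map $H\mapsto(P,X)$, with $X$ a constant real matrix, such that
$$H=(I-\zeta M)P+\zeta^kX,\qquad\|P\|_R+\|X\|\le b\|H\|_R. \tag{11}$$

*Step 3: exact compensation.* Consider the equation
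$$(I-\zeta M)P+\zeta^kX=E\otimes I-\Psi(X)+\zeta\big(L\otimes(B-C)\big)P.$$
Its right-hand side is $1/(2b)$-Lipschitz in $(P,X)$, for the norm $\|P\|_R+\|X\|$. Composing it with (11) gives a contraction with constant $1/2$. Hence there is a solution with $\|P\|_R+\|X\|\le2b\tau\le\gamma$. The equation can be rewritten as
$$K_0\otimes I+\zeta^kX+\Psi(X)=L\otimes I-(I-\zeta L\otimes B)P. \tag{12}$$

*Step 4: the network.* Join $N$ agents of type $1$ by the weights $K_0$, and attach the paths of Lemma 5 for this $X$. The resulting weight matrix $K'$ is symmetric and nonnegative. It has a diagonal entry at least $1/3$, so $\rho(K')\ge1/3$.

Suppose $1/\zeta$ is an eigenvalue of $\mathcal A[K']$ with $|\zeta|<1/(4r)$; note that $1/(4r)\le R$. By Lemma 5, the terminal part $x$ of the eigenvector is nonzero. Using (10) and the definition of $B$, we get
$$x=\zeta(I\otimes B)\big(K_0\otimes I+\zeta^kX+\Psi(X)\big)x.$$
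By (12), this factors as
$$(I-\zeta L\otimes B)\big(I+\zeta(I\otimes B)P\big)x=0.$$
The first factor is invertible because $\rho(\zeta L\otimes B(\zeta))\le4r|\zeta|<1$. The second is invertible because $\|\zeta(I\otimes B)P\|_R\le4bR\tau\le1/2$. This is a contradiction, so $\rho(\mathcal A[K'])\le4r$. Lemma 2(b) now gives a positive reversible $W$ with $\rho(\mathcal A[W])<13r$.

*Step 5: removing the weights.* Scale $\pi$ so that all numbers $\pi_iw_{ij}$ are at most $1$. Replace each agent by a class of $n'$ agents of its type. Join distinct members of classes $i$ and $j$ independently with probability $\pi_iw_{ij}$.

Let $n'\to\infty$. The graph is connected with probability tending to one. The expected trace of the fourth power of its centered adjacency matrix is $O(n'^3)$, so that matrix has spectral norm $o(n')$ in probability. By Hoeffding's inequality, all degrees in class $i$ are $(\pi_i+o(1))n'$ with probability tending to one.

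Hence the uniform averaging matrix $W'$ differs from $W\otimes(\mathbf 1\mathbf 1^\top/n')$ by $o(1)$ in spectral norm, in probability. For the latter network, $\mathcal A$ is unitarily similar to $\mathcal A[W]\oplus0$. Its resolvent on $|z|\ge13r$ is thus bounded independently of $n'$. Therefore $\rho(\mathcal A[W'])<13r$ with probability tending to one. Since $r$ was arbitrary, (iii) follows. ∎

*Proof of Theorem 3.* A reversible $W$ is diagonally similar to a symmetric matrix of norm $1$. Thus $\mathcal A[W]/g$ is similar to a symmetric matrix of norm $1$ plus a matrix of norm at most $\delta$. Let $U$ be a unitary triangularization of this sum. Then $|U|\ge1-\delta$ and $|U-U^*|\le2\delta$.

The strictly upper triangular part of $U$ equals that of $U-U^*$. Repeated halving of the index set splits this part into $\lceil\log_2(nm)\rceil$ matrices. Each consists of submatrices of $U-U^*$ with disjoint rows and columns, and so has norm at most $2\delta$. Hence $|U|\le\rho(U)+2\delta\lceil\log_2(nm)\rceil$. This proves (4), and with it the exponential lower bound.

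For the upper bound, apply Lemma 4 with $\tau=\delta$. Replace node $j$ by one agent of each type. Let $S$ be the $6d\times3d$ matrix whose $j$th column has the entries $\sqrt{(1\pm T_{jj}/\delta)/2}$ at these two agents, and zeros elsewhere. Then $S^\top S=I$, so $\rho(SKS^\top)\ge1/3$.

The nonzero spectrum of $\mathcal A[SKS^\top]$ is that of $g(I+T\otimes J)(K\otimes I)$. By (9), its radius is less than $1/3$ for $d=\lceil2(3g)^{1/\alpha}\rceil$. Lemma 2(b) gives a stable reversible network of $6d=\exp(O(1/\delta))$ agents.

For directed networks, identify the two logics with complex numbers of arguments $\pm\phi$, where $\phi=\arctan\delta$. Put $k=\lceil\pi/(2\phi)\rceil$. The arguments of the products of length $k$ traverse an interval of length at least $\pi$, in steps smaller than $\pi$. These products therefore lie in no open half-plane bounded by a line through zero. So zero is a convex combination of at most three of them, and Lemma 2(a) requires at most $3k$ agents. ∎

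*Proof of Theorem 4.* Put $\nu=\max_a|A_a|$. Suppose first that the flows share a cone $\mathcal K$. Both the uncoupled flow and the pure coupling flow preserve $\mathcal K^n$. By the Lie product formula, so does (5). Take $\varphi(x)\ge|x|$ on $\mathcal K$. The symmetric coupling cancels in the sum, and along trajectories in $\mathcal K^n$,
$$\frac d{dt}\sum_i\varphi(x_i)\ge-\nu|\varphi|\sum_i\varphi(x_i).$$
No decay rate above $\nu|\varphi|$ is possible. Hence (ii) implies (i).

*Step 1: sampling.* Put $\Sigma_h=(e^{hA_1},\dots,e^{hA_q})$. The map $(A_a)\mapsto\Sigma_h$ is analytic, and its image contains an open set. By the Appendix, for almost every family, $\Sigma_h$ is nondegenerate for all $h=2^{-j}$. Take such a family and assume (i).

We claim that some $\Sigma_h$ satisfies condition (i) of Theorem 2. For small $h$, the matrix $-e^{hA_1}$ has no nonnegative eigenvalue, so $-\Sigma_h$ preserves no cone. Suppose $\Sigma_h$ preserved a cone for all small $h=2^{-j}$. Choose a unit vector in each cone and a unit functional nonnegative on it. Subsequential limits $e,f$ satisfy $f(\Pi e)\ge0$ for every finite product $\Pi$ of matrices $e^{tA_a}$, first for dyadic times and then for all $t\ge0$.

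The set $\{x:f(\Pi x)\ge0\text{ for all }\Pi\}$ is then invariant and contains $e$. Its largest linear subspace is invariant and lies in $\ker f$, so it is zero by irreducibility. This set is a common cone, contrary to (i). The claim follows. Fix such an $h$, and take $k$ and $\theta_v$ from Lemma 3 for $\Sigma_h$.

*Step 2: paths and backbone.* For $g\ge1$, put
$$R=4g+2\nu,\qquad\chi=e^{-kh\zeta},\qquad b=2e^{2khR},\qquad\eta=1/(2b).$$
We construct a system $\dot x_i=A_{a(i)}x_i+\sum_jK'_{ij}x_j$, with $K'$ symmetric and nonnegative off the diagonal.

Represent each letter $a$ by $p$ consecutive path nodes of type $a$, each with diagonal weight $-p/h$. At an eigenvalue $\zeta$, such a node has response $G_a=((\zeta+p/h)I-A_a)^{-1}$. As $p\to\infty$,
$$(p/h)^pG_a^p=\big(I+h(\zeta I-A_a)/p\big)^{-p}\to e^{-h\zeta}e^{hA_a}$$
in $\|\cdot\|_R$. For large $p$, Lemma 5 therefore applies with $\ell=kp$ and $c=(p/h)^{kp}$. It provides $\Phi$ and $\gamma$.

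Take $\tau=\min\{\gamma,1/2\}/(2bg)$, and apply Lemma 4 with $d$ so large that the first bound in (9) is at most $1/g$. Put
$$K_0=gK\otimes I_2,\quad E=g(TK)\otimes J,\quad L=K_0+E,\quad M=L\otimes I+I\otimes A_1.$$
Then $\rho(L)\le1$, $\|E\|\le g\tau$ and $\|M\|\le R/2$.

*Step 3: exact compensation.* Apply the identity
$$\zeta^jI=(\zeta I-M)\sum_{t=0}^{j-1}\zeta^{j-1-t}M^t+M^j$$
termwise to $\chi^{-1}H$, and multiply by $\chi$. This gives a linear decomposition $H=(\zeta I-M)P+\chi X$ with $\|P\|_R+\|X\|\le b\|H\|_R$. As before, the contraction principle solves
$$(\zeta I-M)P+\chi X=E\otimes I-\Psi(X)+(I\otimes\Phi)P$$
with $\|P\|_R+\|X\|\le2bg\tau=\min\{\gamma,1/2\}$.

Join terminals of type $1$ by $K_0$, and attach the paths for $X$. This defines $K'$. For $|\zeta|\le R$, the eigenvalue equation reduces by (10) to
$$\big(\zeta I-L\otimes I-I\otimes(A_1+\Phi)\big)(I+P)x=0.$$
So every eigenvalue in this disc satisfies $|\zeta|\le\nu+2$.

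The largest eigenvalue of $K'$ lies in $[g/3,g+1]$, by Lemma 4 and the last assertion of Lemma 5. The numerical range then shows that each eigenvalue of the system with $\operatorname{Re}\zeta\ge0$ satisfies $|\zeta|\le g+1+2\nu\le R$. Hence all eigenvalues have real part at most $\nu+2$.

*Step 4: diffusive form.* Increase the off-diagonal entries of $K'$ slightly, so that they are positive. Its largest eigenvalue $\mu\ge g/3$ has a positive eigenvector $\xi$. Subtract $\mu I$ and conjugate by $\operatorname{diag}(\xi)$. The result is a diffusive system with weights $c_{ij}/\pi_i$, where $c_{ij}=K'_{ij}\xi_i\xi_j$ and $\pi_i=\xi_i^2$. Its eigenvalues have real parts below $\nu+3-g/3$.

After a small change of $\pi$ and a common rescaling of $c$ and $\pi$, all $\pi_i$ are integers. Replace agent $i$ by $\pi_i$ copies. Join copies of different agents $i,j$ with the symmetric weight $c_{ij}/(\pi_i\pi_j)$, and copies of the same agent with a large weight.

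On vectors constant within each class, the dynamics is unchanged. On the complementary invariant subspace of vectors with zero class sums, the large weights give arbitrarily fast decay. Since $g$ is arbitrary, (ii) follows. ∎

## VIII. Conclusion

For a single logic and no stubbornness, the network has no effect on the spectral radius. For several logics, a suitable directed network removes every irreducible component that does not preserve an order, and the lower spectral radius of what remains is the exact limit. For nondegenerate families without an order, undirected graphs with equal weights already attain every positive rate.

These results concern designed networks, which may be very large; they do not describe a typical or a prescribed network. Two questions on undirected networks remain open. The first is the best rate when a cone exists, for which Theorem 1 gives only a lower bound. The second is a criterion for degenerate families, including two types on two topics. Example 4 shows that a common symmetric structure can be a further obstacle there.

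## Appendix: Nondegenerate Families

For fixed $k$, the spanning condition of Definition 3 says that some minor, a polynomial in the entries of $\Sigma$, is nonzero. Invertibility is a condition of the same kind. To prove genericity under (3), it is therefore enough to exhibit one family with the spanning property.

Transposing the second entry of each pair, we may work with products of $\hat C_a=C_a\oplus C_a^\top$. Call a matrix *available* if it is a linear combination of such products of equal length. Products of available matrices are available.

Take $C_1=\operatorname{diag}(\mu_1,\dots,\mu_m)$ with $\mu_p>0$ and pairwise distinct ratios $\mu_p/\mu_s$, $p\ne s$. Let $C_2=(c_{ps})$ have positive off-diagonal entries. Vandermonde interpolation among the products $\hat C_1^{\,i}\hat C_2\hat C_1^{\,m^2-1-i}$, $0\le i<m^2$, shows that
$$E_{ps}\oplus t_{ps}E_{ps},\qquad t_{ps}=c_{sp}/c_{ps},$$
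is available for all $p\ne s$.

We obtain a second value of the coefficient $t_{ps}$ as follows. If $m\ge3$, choose $C_2$ so that $t_{pj}t_{js}\ne t_{ps}$ for all distinct $p,j,s$, and multiply the matrices for $(p,j)$ and $(j,s)$. If $m=2$ and $q\ge3$, use a matrix $C_3$ with a different ratio of off-diagonal entries.

In both cases, multiplying by powers of $\hat C_1$ equalizes the lengths. Thus $E_{ps}\oplus0$ and $0\oplus E_{ps}$ are available for $p\ne s$. Their products give the diagonal units, and equalizing the lengths once more proves the spanning property.

This property depends only on the linear span of the family. In Example 1, that span contains $\operatorname{diag}(0.8,0.7)$, $E_{12}$ and $E_{21}$, so the construction for $m=2$ applies. The three matrices are invertible, and hence form a nondegenerate family.
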